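# Score Matching for Oblique Domains: Graph Recovery from Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph of a truncated Gaussian model can be estimated by score matching, with weights given by distances to the boundary along the coordinate axes. The known guarantee is logarithmic in the dimension $m$, but its constants depend on the orientation of the domain. We show that on a rotated cube it requires more than a constant multiple of $m$ samples. We then give a polynomial-time estimator whose guarantee does not depend on the orientation. It applies to domains whose boundary is covered by a well-conditioned family of cylinders, such as boxes, cones and simplices in any position. For a well-conditioned model with degree $d$ and smallest nonzero interaction $\kappa$, it recovers the graph from $(d+\kappa^{-2})\,\mathrm{polylog}(m/\kappa)$ samples. This is optimal up to logarithmic factors. We assume neither irrepresentability, nor convexity, nor a lower bound on the Gaussian mass of the domain.

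## 1 Introduction

A Gaussian vector that is observed only on a known set $\mathfrak D\subseteq\mathbb R^m$ has density

$$p_0(x)\propto\exp\left(-\tfrac12x^\top K_0x+\eta_0^\top x\right)\mathbb 1_{\mathfrak D}(x).\tag{1}$$

Here $K_0$ is positive definite and $\mathfrak D$ has positive Lebesgue measure. We consider recovery of the support of $K_0$ from $n\ll m$ independent observations, when each row of $K_0$ has at most $d$ nonzero entries. Score matching (Hyvärinen, 2005, 2007) suits this problem because it does not involve the normalizing constant of (1).

Yu, Drton and Shojaie (2020), hereafter YDS, extended score matching to general domains. Their main theorem gives support recovery on finite unions of convex sets under an irrepresentability condition. The sample size is of order $d^2\log m$, times constants that depend on the domain. Their weights measure how far an observation can move along a coordinate axis. If the faces of the domain are oblique to the axes, this distance can be of order $m^{-1/2}$, although the data have variance of order one in every direction. The constants then grow like $m$. This paper removes that loss.

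### 1.1 Score Matching and Truncated Graphical Models

Lin, Drton and Shojaie (2016) and Yu, Drton and Shojaie (2019) proved support recovery on $\mathbb R^m$ and $\mathbb R_+^m$. Yu, Gupta and Kolar (2019) studied inference on the same domains. Since YDS, Schwank, McCormack and Drton (2025) have treated contaminated data under irrepresentability, and Fan et al. (2026) have treated nonparametric models on product domains. Smedira et al. (2026) obtained bounds polynomial in the dimension for polynomial exponential families.

Other work on truncated Gaussians depends on the mass $\alpha$ of the domain. For constant $\alpha$, Daskalakis et al. (2018) use about $m^2$ samples. Bhattacharyya et al. (2020) reduce this to about the number of nonzero entries of $K_0$, which is at least $m$. Vári-Kakas and Wiedmer (2026) allow an unknown domain whose boundary lies in an algebraic hypersurface of degree $k$, at cost $(m/\alpha)^{O(k)}$.

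Liu and Kanamori (2019) weight the loss by the distance to the whole boundary. Matrix weights appear in Barp et al. (2019). Inverse Hessians of barriers are used by Shi, Liu and Mackey (2021) for sampling, and by Shetty, Mahajan and Seelamantula (2026) for score matching. The last paper is closest to ours in its choice of weights, and it proves asymptotic normality in fixed dimension.

To our knowledge, no earlier result recovers the graph on the rotated cube of Section 4.4 from $o(m)$ samples.

### 1.2 Graph Recovery on Oblique Domains

Our main result is Theorem 4. Suppose the domain and the model are well conditioned, in a sense that is invariant under rotations, and all nonzero entries of $K_0$ have magnitude at least $\kappa$. Then

$$n\gtrsim\left(\kappa^{-2}\ell+d\,\ell^3\right)\log m,\qquad \ell=\log(2m/\kappa),$$

samples give exact signed support recovery and entrywise error $O(\sqrt{\log m/n})$. Proposition 7 verifies all the assumptions for a rotated cube. On that cube the theorem of YDS requires $n\gtrsim\kappa^{-2}m\log m$, and every method requires $n\gtrsim\kappa^{-2}\log m$.

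Our estimator can also be run with the weights of YDS (Theorem 6). It then applies to every measurable domain, with an eigenvalue condition in place of irrepresentability. Its sample size is nearly linear in $d$ and does not involve a count of convex pieces.

On an oblique domain we use a matrix weight that damps only the directions normal to nearby faces. Such a weight couples all rows of $K_0$, so the loss no longer splits into $m$ sparse regressions. We must instead solve one problem with up to $md$ nonzero parameters from far fewer observations. The usual Frobenius error, of order $\sqrt{md\log m/n}$, is too large to identify edges.

We avoid this by taking single passes of stochastic gradient descent on a working support. The noise in the last iterate is a sum of orthogonal terms. Spectral conditions therefore bound each of its entries, with no factor for the number of parameters. We then enlarge the support greedily in all rows at once.

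Several ingredients are known. The expansion of the iterates is standard, and Agrawalla, Balasubramanian and Ghosal (2023) use it for linear functionals in regression. The greedy step follows Shalev-Shwartz, Srebro and Zhang (2010), and the use of medians goes back to Nemirovsky and Yudin (1983). We eliminate $\eta_0$ by pairing observations, in the spirit of Honoré and Powell (1994). Support recovery without incoherence is known for regression (Loh and Wainwright, 2017; Chen et al., 2026), with more observations than nonzero coefficients.

### 1.3 Organization of the Paper

Section 2 recalls the theorem of YDS and some standard facts. Section 3 defines the domains, the loss and the estimator. Section 4 states the guarantees and compares them on an example. Section 5 lists the limitations. The longer proofs are in the Appendix.

### 1.4 Notation

We assume $m\ge2$, and $C,c>0$ denote absolute constants. The Euclidean norm is $|\cdot|$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|\cdot\|_\infty$ is the largest absolute entry.

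For a set $S$ of matrix positions, $U_S$ agrees with $U$ on $S$ and is zero elsewhere. The *width* of $S$ is the largest number of its positions in one row. We write $k_\kappa(U)$ for the number of entries with $0<|U_{jk}|<\kappa$. The Jacobian of a vector field $F$ is $\nabla F$.

## 2 Preliminaries

### 2.1 Component-wise Score Matching

Let $\varphi_j(x)$ be the distance from $x$ to the boundary along the $j$th axis, truncated at a constant. YDS weight the $j$th component of the score by $w_j=h_j\circ\varphi_j$ and add an $\ell_1$ penalty with parameter $\lambda$. Let $M$ and $M'$ bound $w_j$ and $|\partial_jw_j|$. When $\eta_0=0$ is known, their population Gram matrix has diagonal blocks $\mathbb E[w_j(X)XX^\top]$.

Their Theorem 8 concerns a disjoint union of $|\Delta|$ convex sets and assumes irrepresentability with parameter $\omega\in(0,1]$. It requires

$$n\gtrsim M^2c_{\Gamma_0}^2c_X^4\,d^2\omega^{-2}\,(\log m+\log|\Delta|).$$

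Its entrywise error bound, which is also its threshold for detecting edges, is

$$\frac{c_{\Gamma_0}}{2-\omega}\lambda,\qquad\text{where}\quad\lambda\gtrsim\left(Mc_{\Psi_0}c_X^2+M'c_X+M\right)\sqrt{\frac{\log m+\log|\Delta|}{n}}.\tag{2}$$

Here $c_{\Gamma_0}$ is the $\ell_\infty$ operator norm of the inverse of the Gram submatrix on the true support, and $c_{\Psi_0}$ is that of the parameter matrix. The constant $c_X$ measures the size of the coordinates. It equals $4\max_j(K_0^{-1})_{jj}^{1/2}$ when $\mathfrak D$ is convex and $\mathbb EX=0$.

### 2.2 Standard Facts

**(F1)** Let $Z\sim\mathcal N(\mu,K^{-1})$. Let $F$ be a locally Lipschitz vector field such that $F$ and $\nabla F$ have polynomial growth. Put $\delta F(z)=F(z)^\top K(z-\mu)-\operatorname{div}F(z)$. Gaussian integration by parts gives

$$\mathbb E\,\delta F=0,\qquad\mathbb E(\delta F)^2=\mathbb E\left[F^\top KF+\operatorname{tr}\left((\nabla F)^2\right)\right].$$

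See Nualart (2006, Section 1.3).

**(F2)** If $\mathfrak D$ is convex, then (1) and all its linear marginals are log-concave, and $\operatorname{Cov}(X)\preceq K_0^{-1}$ (Brascamp and Lieb, 1976). Since this holds for every $\eta_0$,

$$\mathbb Ee^{v^\top(X-\mathbb EX)}\le e^{v^\top K_0^{-1}v/2}.$$

**(F3)** A nonnegative random variable $s$ with a log-concave density satisfies $\mathbb Es^2\le2(\mathbb Es)^2$ (Karlin, Proschan and Barlow, 1961).

## 3 Score Matching for Oblique Domains

### 3.1 Assumption on the Domain

**Definition 1.** A *cover* of $\mathfrak D$ consists of subspaces $V_1,\dots,V_N$ of $\mathbb R^m$, with orthogonal projections $P_r$, and closed sets $\mathfrak B_r\subset V_r$. The cylinders $\{x:P_rx\in\mathfrak B_r\}$ must be Lebesgue-null, and their union must contain $\partial\mathfrak D$. For $\chi\ge1$, the cover is *$\chi$-regular* if

1. $\sum_{r=1}^NP_r\preceq\chi I$, and
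2. whenever $|J|\le N/\chi$, all nonzero eigenvalues of $\sum_{r\in J}P_r$ are at least $1/\chi$.

Write $d_r(x)=\operatorname{dist}(P_rx,\mathfrak B_r)$. We assume that a $\chi$-regular cover is given, and that the following hold for some $L\ge1$ and $\rho\in(0,1]$.

- **(A.1)** $K_0\preceq LI$ and $\operatorname{Cov}(X)\succeq L^{-1}I$.
- **(A.2)** $\mathbb Ee^{v^\top(X-\mathbb EX)}\le e^{L|v|^2/2}$ for all $v$.
- **(A.3)** $\mathbb P(d_r(X)<\rho)\le(5\chi L)^{-4}$ for each $r$.

None of these conditions refers to the coordinate axes. Condition (A.3) concerns one cylinder at a time, so a typical observation may be close to a constant fraction of them. For polyhedra, (A.2) and (A.3) follow from eigenvalue bounds; see Corollary 5.

### 3.2 Examples of Covers

**Example 1 (Linear images of product domains).** Let $\mathfrak D=\{x:Ax\in\mathfrak E_1\times\dots\times\mathfrak E_m\}$, where $A$ is invertible and each $\mathfrak E_r\subseteq\mathbb R$ has a null boundary. Let $V_r$ be spanned by the $r$th row of $A$. One can take $\chi$ to be the squared condition number of $A$. In particular, $\chi=1$ for all rotations of boxes, orthants and products of disconnected sets.

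**Example 2 (Polyhedra and their unions).** Let $\mathfrak D$ be a union of cells of a hyperplane arrangement, and let the $V_r$ be the normal lines. Regularity does not depend on the offsets of the hyperplanes or on the cells chosen.

For a simplex with normals $e_1,\dots,e_m,\mathbf 1/\sqrt m$, we have $\sum_rP_r\preceq2I$. The Gram matrix of $k$ normals has smallest eigenvalue at least $1-\sqrt{(k-1)/m}$. Hence $\chi=4$ works in every orientation.

For $N=O(m)$ independent uniform normals, the standard singular value and restricted isometry bounds give $\chi=O(1)$ with high probability (Vershynin, 2012).

**Example 3 (An additional curved constraint).** Intersect $\mathfrak D$ with any set that has a null boundary, such as a ball or its complement. Adding $V_{N+1}=\mathbb R^m$ turns a $\chi$-regular cover into a $2\chi$-regular cover of the intersection.

### 3.3 The Paired Score Matching Loss

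For independent observations $X,X'$, put

$$Z=(X-X')/\sqrt2,\qquad\bar X=(X+X')/\sqrt2.$$

Given $\bar X$, the vector $Z$ has law $\mathcal N(0,K_0^{-1})$ restricted to the set where both $(\bar X\pm z)/\sqrt2$ lie in $\mathfrak D$. This law does not involve $\eta_0$. All derivatives below are taken in $z$, with $\bar X$ fixed.

**Definition 2.** The *weight matrix* of the pair is

$$W=\Big(I+\sum_{r=1}^N(u_r^{-2}-1)P_r\Big)^{-1},\qquad u_r=\min\left\{1,\frac{d_r(X)}\rho,\frac{d_r(X')}\rho\right\}.$$

The *paired loss* of a matrix $K\in\mathbb R^{m\times m}$ is

$$\tfrac12(KZ)^\top W(KZ)-\operatorname{div}(WKZ)=\tfrac12\langle K,\Gamma K\rangle-\langle g,K\rangle,$$

where

$$\Gamma U=WUZZ^\top,\qquad g=W+2\sum_ru_r^{-3}\,WP_rW(\nabla u_r)Z^\top.\tag{3}$$

These quantities are defined almost surely, and $0\prec W\preceq I$. The operator $\Gamma$ is self-adjoint. Write $\nu=L\chi^{3/2}/\rho$.

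**Lemma 1.** *Under (A.1) and (A.2), the matrix $\xi=\Gamma K_0-g$ has mean zero, and $\mathbb E\langle U,\xi\rangle^2\le11\nu^2\|U\|^2$ for all $U$.*

**Lemma 2.** *Under (A.1)–(A.3), for all $U$ and all $S$ of width at most $s$, where $s\ge1$,*

$$\frac{\|U\|^2}{2L}\le\mathbb E\langle U,\Gamma U\rangle\le L\|U\|^2,\qquad\mathbb E\|(\Gamma U)_S\|^2\le32L^2(s+\log m)\|U\|^2.$$

### 3.4 Estimation

We define the estimator for general quadratic losses. The data are $n$ independent copies of $(\Gamma,g)$, where $g\in\mathbb R^{q\times m}$ with $q\le m$, and $\Gamma$ is a self-adjoint operator on $\mathbb R^{q\times m}$. The inputs are $d$, $\beta\ge1$, $\kappa\in(0,1]$ and $\tau\ge1$. Set

$$\ell_0=\log\frac{4\beta qd}{\kappa^2},\quad R=\min\{m,\lceil4\beta\ell_0\rceil\},\quad b=6\beta d\ell_0,\quad T_0=\left\lceil2^{14}\beta^4(\kappa^{-2}+b\ell_0)\right\rceil.$$

Let $H$ be the smallest odd integer that is at least $8(\tau+4)\log m$.

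A *run* with parameters $(S,T)$ starts at $\Theta^0=0$ and computes

$$\Theta^t=\Theta^{t-1}-\gamma_t\left(\Gamma_t\Theta^{t-1}-g_t\right)_S,\qquad\gamma_t=\frac{2\beta}{2\beta^2b+(t-T)_+},\qquad t=1,\dots,2T.$$

No observation is ever used twice. The estimator has two stages.

1. **Selection.** Start with $S=\varnothing$ and repeat the following $R$ times.
   - Perform $H$ runs with parameters $(S,T_0)$.
   - For each run, average $T_0$ further observations to get $(\bar\Gamma,\bar g)$, and form $\hat G=\bar\Gamma\Theta^{2T_0}-\bar g$.
   - Let $\tilde G$ be the entrywise median of these $H$ matrices.
   - In each row, add to $S$ the $d$ positions outside $S$ where $|\tilde G|$ is largest, or all of them if fewer remain.
2. **Refitting.** Perform $H$ runs with parameters $(S,T_1)$, where $T_1=\lfloor n/(4H)\rfloor$. Return the entrywise median $\hat\Theta$ of their last iterates.

There are enough observations if $n\ge6RHT_0$. For the loss (3), the running time is polynomial in $m$, $N$ and $n$, given nearest points on the sets $\mathfrak B_r$.

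## 4 Theoretical Properties

### 4.1 General Quadratic Losses

Let $\Theta_0\in\mathbb R^{q\times m}$ have at most $d$ nonzero entries per row, with $\|\Theta_0\|_\infty\le1$. Put $\Gamma_0=\mathbb E\Gamma$ and $\xi=\Gamma\Theta_0-g$. We assume the following for all $U$.

- **(B.1)** $\mathbb E\xi=0$ and $\mathbb E\langle U,\xi\rangle^2\le\|U\|^2$.
- **(B.2)** $\beta^{-1}\|U\|^2\le\langle U,\Gamma_0U\rangle\le\|U\|^2$.
- **(B.3)** $\mathbb E\|(\Gamma U)_S\|^2\le(s+\log q)\|U\|^2$ for every $s\ge1$ and every $S$ of width at most $s$.

**Theorem 3.** *Assume (B.1)–(B.3) and*

$$n\ge C\beta^6\tau\left(\kappa^{-2}\ell_0+d\ell_0^3\right)\log m.$$

*Then, with probability at least $1-m^{-\tau}$,*

$$\|\hat\Theta-\Theta_0\|_\infty\le\frac{7\beta}{\sqrt{T_1}}+2\kappa\sqrt{k_\kappa(\Theta_0)}.$$

*The first term is at most $C\beta\sqrt{\tau\log m/n}$, and it is less than $\kappa/2$.*

### 4.2 Truncated Gaussian Models on Oblique Domains

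Split the sample into $\lfloor n/2\rfloor$ pairs. Apply Section 3.4 to $\big(\Gamma/(6L),\,g/(6L\nu)\big)$ from (3), with $q=m$, $\beta=12L^2$, and $\kappa/\nu$ in place of $\kappa$. Let $\hat K=\nu(\hat\Theta+\hat\Theta^\top)/2$. Let $\tilde K$ be $\hat K$ with all entries of magnitude at most $\kappa/2$ set to zero.

**Theorem 4.** *Suppose the data are $n$ independent observations from (1), where $K_0$ has at most $d$ nonzero entries per row and $\eta_0$ is unknown. Suppose $\mathfrak D$ has a $\chi$-regular cover for which (A.1)–(A.3) hold. Let $\kappa\in(0,1]$, $\tau\ge1$, $\nu=L\chi^{3/2}/\rho$ and $\ell=\log(2m\nu/\kappa)$. If*

$$n\ge CL^{12}\tau\left(\frac{\nu^2}{\kappa^2}\,\ell+d\,\ell^3\right)\log m,\tag{4}$$

*then the following hold with probability at least $1-m^{-\tau}$, where $\varepsilon_n=CL^2\nu\sqrt{\tau\log m/n}$.*

*(a) $\|\hat K-K_0\|_\infty\le\varepsilon_n+2\kappa\sqrt{k_\kappa(K_0)}$.*

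*(b) If all nonzero entries of $K_0$ have magnitude at least $\kappa$, then $\tilde K$ has the same support $S_0$ and the same signs as $K_0$. Its error is at most $\varepsilon_n$ entrywise, $\varepsilon_n\sqrt{|S_0|}$ in Frobenius norm, and $\varepsilon_nd$ in operator norm.*

*Proof.* By Lemmas 1 and 2, the rescaled loss satisfies (B.1)–(B.3) with $\Theta_0=K_0/\nu$ and $\beta=12L^2$. Also $\|\Theta_0\|_\infty\le L/\nu\le1$ and $\ell_0\le4\ell$. Theorem 3 gives (a), since symmetrizing does not increase the entrywise error.

In case (b) we have $k_\kappa(K_0)=0$, so the entrywise error is less than $\kappa/2$. Thresholding therefore recovers the signed support. The matrix $\tilde K-K_0$ is symmetric and supported on $S_0$, which gives the two remaining bounds. ∎

For convex constraints of low rank, eigenvalue bounds are the only assumptions needed on the distribution.

**Corollary 5.** *Let $\mathfrak D=\bigcap_r\{x:P_rx\in\mathfrak E_r\}$, where each $\mathfrak E_r\subseteq V_r$ is convex and $\dim V_r\le k_0$. Suppose the cover given by the relative boundaries of the $\mathfrak E_r$ is $\chi$-regular. If*

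$$L^{-1}I\preceq K_0\preceq LI\qquad\text{and}\qquad\operatorname{Cov}(X)\succeq L^{-1}I,$$

*then Theorem 4 holds with $\rho=(5\chi L)^{-5}/k_0$. Polyhedra correspond to $k_0=1$.*

### 4.3 Component-wise Weights on Arbitrary Domains

Let $\mathfrak D$ now be any measurable domain. For each $j$, let $w_j:\mathbb R^m\to[0,1]$ be measurable, zero off $\mathfrak D$, and $L$-Lipschitz in $x_j$, where $L\ge1$. After rescaling, this includes the weights $\varphi_j^{\alpha_j}$ of YDS with $\alpha_j\ge1$. Define

$$\Gamma_{0,j}=\mathbb E[w_j]\,\mathbb E[w_jXX^\top]-\mathbb E[w_jX]\,\mathbb E[w_jX]^\top.$$

This is $\mathbb Ew_j$ times the $j$th block of their population Gram matrix after $\eta$ is profiled out.

**Theorem 6.** *Suppose $K_0$ has at most $d$ nonzero entries per row and $\|K_0\|_\infty\le L$. Suppose that $\Gamma_{0,j}\succeq L^{-1}I$ for all $j$, and that $\mathbb E\big(v^\top(X-\mathbb EX)\big)^4\le L^2$ for all unit vectors $v$. Then Section 3.4, applied row by row, gives an estimator satisfying the conclusions of Theorem 4 under (4), with*

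$$\nu=2L,\qquad\ell=\log(2Ld/\kappa).$$

*In part (a), $k_\kappa(K_0)$ may be replaced by $\min\{d,k_\kappa(K_0)\}$.*

Here $m$ enters the sample size through a single factor $\log m$.

### 4.4 Comparison on a Rotated Cube

Let $m\ge8$ be a power of two, and let $O$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Consider the models

$$\mathfrak D=\{x:\|Ox\|_\infty\le1/4\},\qquad\eta_0=0,\qquad\tfrac12I\preceq K_0\preceq2I.\tag{5}$$

The Gaussian mass of this domain is less than $2^{-m}$.

**Proposition 7.** *The following hold for the models (5).*

*(a) Corollary 5 applies with $\chi=k_0=1$ and $L=180$.*

*(b) For all weights $w_j$ that vanish at the ends of the coordinate sections and are $M'$-Lipschitz along them, the bound (2) is at least $c\sqrt{m\log m/n}$.*

*(c) Let $j\ne k$. If $\psi(X)$ satisfies $\mathbb E[\psi\mid X_{-j}]=0$ and $\mathbb E[\psi X_jX_k]=-1$, then $\mathbb E\psi^2\ge cm$.*

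*(d) Let $\kappa\le1/2$. Suppose a procedure recovers the graph with probability at least $1/2$ in every model (5) that has a single edge, of strength $\kappa$. Then $n\ge c\kappa^{-2}\log m$.*

Parts (a) and (b) show that the sufficient sample size drops from order $m\log m$ to a power of $\log m$, for fixed $d$ and $\kappa$.

Part (c) shows that the factor $m$ is inherent in node-wise estimation. Its two conditions hold for the influence function of $\hat K_{jk}$ under node-wise score matching with diagonal weights, and under node-conditional likelihood. These estimators thus have asymptotic variance at least $cm/n$, even when the support is known.

If all nonzero entries have magnitude at least $\kappa$, then one may take $d\le4/\kappa^2$. So by (d), the sample size (4) is optimal up to a factor $O(\ell^3)$.

## 5 Conclusion

The graph of a truncated Gaussian model can be recovered from polylogarithmically many samples on domains in any orientation, under the conditions of Section 3.1. Matrix weights retain the information that coordinate sections lose, and stochastic approximation turns spectral bounds into entrywise bounds.

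The results have limits. They concern a new estimator, which eliminates $\eta_0$ and does not estimate it. Our eigenvalue and moment conditions replace those of YDS and are not formally implied by them. When coordinate sections are long and irrepresentability holds, their bound has fewer logarithmic factors. Our entrywise bound also deteriorates if many nonzero entries lie below $\kappa$. We do not know whether the regular cover can be dispensed with for arbitrary convex domains.

## Appendix A: Proofs

### Proof of Lemma 1

Fix $U$ and $\bar X$, and let $F(z)=WUz$. We work on the open set $\Omega=\{z:u_*>0\}$, where $u_*=\min_ru_r$. Its complement is null. Almost everywhere,

$$\partial_iW=2\sum_ru_r^{-3}(\partial_iu_r)WP_rW,\qquad\nabla F=WU+2\sum_ru_r^{-3}WP_rF(\nabla u_r)^\top.$$

Taking the trace and comparing with (3) gives

$$\langle U,\xi\rangle=F^\top K_0z-\operatorname{div}F=\delta F.$$

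The function $u_r$ depends on $z$ only through $P_rz$ and is $1/\rho$-Lipschitz. Hence $\nabla u_r\in V_r$ and $|\nabla u_r|\le1/\rho$.

*(1) The Jacobian.* This step adapts the strong self-concordance calculation for the logarithmic barrier (Laddha, Lee and Vempala, 2020). Let $Q_r=u_r^{-1}P_rW^{1/2}$, and stack these blocks into a matrix $Q$. Then

$$Q^\top Q=W^{1/2}\Big(W^{-1}-I+\sum_rP_r\Big)W^{1/2}\preceq I+(\chi-1)W\preceq\chi I.$$

With $y=W^{1/2}Uz$, we have

$$W^{-1/2}(\nabla F)W^{1/2}=W^{1/2}UW^{1/2}+2Q^\top DQ,$$

where $D$ is block diagonal with blocks $(Q_ry)(\nabla u_r)^\top$. Since $\|D\|\le|Qy|/\rho\le\sqrt\chi\,|Uz|/\rho$,

$$\big\|W^{-1/2}(\nabla F)W^{1/2}\big\|\le\Phi(z):=\|U\|+2\chi^{3/2}|Uz|/\rho.\tag{6}$$

Traces are invariant under similarity. Therefore $|\operatorname{tr}((\nabla F)^2)|\le\Phi^2$ and $|\operatorname{div}F|\le\sqrt m\,\Phi$.

*(2) Integration by parts.* Let $\iota(z)$ be the indicator that both $(\bar X\pm z)/\sqrt2$ lie in $\mathfrak D$. It is locally constant on $\Omega$, because the cylinders cover $\partial\mathfrak D$. Put $\zeta_\epsilon=\min\{1,(u_*/\epsilon-1)_+\}$. The field $\iota\zeta_\epsilon F$, extended by zero, satisfies the hypotheses of (F1) for $\mathcal N(0,K_0^{-1})$. So both identities in (F1) hold for $\zeta_\epsilon F$ under the conditional law of $Z$.

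We have $|W^{1/2}\nabla u_r|=u_r|Q_r^\top\nabla u_r|\le u_r\sqrt\chi/\rho$. Almost everywhere, $\nabla\zeta_\epsilon$ is either zero or equal to $\nabla u_r/\epsilon$ for some $r$ with $u_r\le2\epsilon$. Hence $|W^{1/2}\nabla\zeta_\epsilon|\le2\sqrt\chi/\rho$.

Replacing $F$ by $\zeta_\epsilon F$ multiplies the matrix in (6) by $\zeta_\epsilon$ and adds $y(W^{1/2}\nabla\zeta_\epsilon)^\top$. The result has norm at most $2\Phi$. Near each point of $\Omega$, we have $\zeta_\epsilon=1$ for all small $\epsilon$. By dominated convergence, both identities hold for $F$.

Averaging over $\bar X$ gives $\mathbb E\langle U,\xi\rangle=0$. Since $\mathbb E|UZ|^2\le L\|U\|^2$ by (A.2), it also gives

$$\mathbb E\langle U,\xi\rangle^2\le L\,\mathbb E|UZ|^2+\mathbb E\Phi^2\le\left(L^2+2+8\chi^3L/\rho^2\right)\|U\|^2\le11\nu^2\|U\|^2.\qquad∎$$

### Proof of Lemma 2

The vector $Z$ is centered, has the same covariance as $X$, and satisfies (A.2). Integrating the tail bound gives $\mathbb E(v^\top Z)^4\le16L^2|v|^4$. By Minkowski's inequality, for every matrix $B$,

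$$\left(\mathbb E|BZ|^4\right)^{1/2}\le4L\|B\|^2.\tag{7}$$

*(1) Curvature.* We have $\langle U,\Gamma U\rangle=(UZ)^\top W(UZ)$, so the upper bound follows from $W\preceq I$.

Let $J=\{r:u_r<1\}$, and let $\Pi$ be the projection onto $\sum_{r\in J}V_r$. The matrix $W$ preserves this subspace and is the identity on its orthogonal complement. By regularity,

$$I-W\preceq\Pi\preceq\chi\sum_{r\in J}P_r+\mathbb 1\{|J|>N/\chi\}\,I.$$

Put $p=(5\chi L)^{-4}$. By (A.3), $\mathbb P(r\in J)\le2p$. Markov's inequality gives $\mathbb P(|J|>N/\chi)\le2p\chi$. Now use Cauchy–Schwarz, (7), and $\sum_r\|P_rU\|^2\le\chi\|U\|^2$:

$$\mathbb E\,(UZ)^\top(I-W)(UZ)\le4L\left(\chi^2\sqrt{2p}+\sqrt{2p\chi}\right)\|U\|^2\le\frac{8\sqrt2}{25L}\|U\|^2\le\frac{\|U\|^2}{2L}.$$

By (A.1), $\mathbb E|UZ|^2\ge\|U\|^2/L$. The lower bound follows.

*(2) Second moment.* Let $S_j$ be the set of columns of $S$ in row $j$. Then

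$$\|(\Gamma U)_S\|^2=\sum_j(WUZ)_j^2\,|Z_{S_j}|^2\le|UZ|^2\max_j|Z_{S_j}|^2.$$

Integrating (A.2) over $v\sim\mathcal N(0,I/(2L))$ on the coordinates $S_j$ gives $\mathbb E\exp(|Z_{S_j}|^2/(4L))\le2^{s/2}$. So the maximum exceeds $4L(s+\log m+t)$ with probability at most $e^{-t}$. Its $L^2$ norm is therefore at most $4L(s+\log m+\sqrt2)\le8L(s+\log m)$. Cauchy–Schwarz and (7) finish the proof. ∎

### A Lemma on Single Runs

Assume (B.1)–(B.3). For a set $S$, let $\Theta_S^*$ minimize $\langle\Theta-\Theta_0,\Gamma_0(\Theta-\Theta_0)\rangle$ over matrices supported on $S$. Let $f=f(S)$ be the minimum value, and put

$$B=\Theta_S^*-\Theta_0,\qquad G=\Gamma_0B.$$

The matrix $\Theta_S^*$ is an orthogonal projection of $\Theta_0$ for the inner product given by $\Gamma_0$. Hence

$$G_S=0,\qquad\|B\|^2\le\beta f,\qquad\|\Theta_S^*\|^2\le\beta qd,\qquad f\le qd.\tag{8}$$

Every set used by the estimator has width at most $dR$, and $dR+\log q\le b$. So (B.3) holds for such sets with constant $b$.

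**Lemma A.1.** *Fix $S$ of width at most $dR$, and let $T\ge T_0$. The last iterate of a run with parameters $(S,T)$ can be written as $\Theta^{2T}=\Theta_S^*+\Delta'+\Delta''$, where for every fixed $U$,*

$$\mathbb E\langle U,\Delta'\rangle^2\le\frac{4\beta^2}T\|U_S\|^2,\qquad\mathbb E\|\Delta''\|^2\le\frac{2\beta+8\beta^3bf}T.\tag{9}$$

*Let $\hat G=\bar\Gamma\Theta^{2T}-\bar g$ be computed from $T$ further observations. For every fixed nonempty set $A$ of width at most $d$,*

$$\mathbb E\|(\hat G-G)_A\|^2\le\frac{52\beta^2|A|+68\beta^3bf}T.\tag{10}$$

*Proof.* *(1) Contraction.* On matrices supported on $S$, define the self-adjoint operator $\mathcal A_tU=U-\gamma_t(\Gamma_tU)_S$. Since $\gamma_t\le1/(\beta b)$,

$$\mathbb E\|\mathcal A_tU\|^2\le\left(1-2\gamma_t/\beta+\gamma_t^2b\right)\|U\|^2\le(1-\gamma_t/\beta)\|U\|^2.$$

Let $\Pi_t=\mathcal A_{2T}\cdots\mathcal A_{t+1}$ and $\pi_t=\prod_{i=t+1}^{2T}(1-\gamma_i/\beta)$. By independence, both $\mathbb E\|\Pi_tU\|^2$ and $\mathbb E\|\Pi_t^*U\|^2$ are at most $\pi_t\|U\|^2$.

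*(2) Step sizes.* Define $a_0=0$ and $a_t=(1-\gamma_t/\beta)a_{t-1}+\gamma_t^2$, so that $a_{2T}=\sum_t\gamma_t^2\pi_t$. For $t\le T$ the step is $1/(\beta b)$, and induction gives $a_T\le1/b$.

We claim that $a_{T+i}\le4\beta^2/x$, where $x=2\beta^2b+i$. This holds for $i=0$. For $i\ge1$ it follows by induction from

$$\Big(1-\frac2x\Big)\frac1{x-1}+\frac1{x^2}\le\frac1x.$$

Thus $a_{2T}\le4\beta^2/T$.

*(3) Expansion.* We have

$$\Theta^t-\Theta_S^*=\mathcal A_t(\Theta^{t-1}-\Theta_S^*)-\gamma_t(\xi_t+\Gamma_tB)_S.$$

So we may take

$$\Delta'=-\sum_t\gamma_t\Pi_t(\xi_t)_S,\qquad\Delta''=-\Pi_0\Theta_S^*-\sum_t\gamma_t\Pi_t(\Gamma_tB)_S.$$

By (B.1) and (8), $(\xi_t)_S$ and $(\Gamma_tB)_S$ have mean zero. They are also independent of all observations after time $t$. Conditioning on those observations shows that every cross term with indices $t<t'$ has mean zero. Therefore

$$\mathbb E\langle U,\Delta'\rangle^2=\sum_t\gamma_t^2\,\mathbb E\langle\Pi_t^*U_S,\xi_t\rangle^2\le a_{2T}\|U_S\|^2.$$

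In the same way, the sum in $\Delta''$ has mean squared norm at most $a_{2T}b\|B\|^2\le4\beta^3bf/T$.

For the remaining term, put $x=T/(\beta^2b)\ge8\ell_0$. Then $\mathbb E\|\Pi_0\Theta_S^*\|^2\le\beta qd\,e^{-x}$. This is at most $\beta/T$, because

$$Tqd\,e^{-x}=6\beta^3qd^2\ell_0\,xe^{-x}\le e^{4\ell_0}e^{-x/2}\le1.$$

This proves (9).

*(4) The gradient.* With $\bar\xi=\bar\Gamma\Theta_0-\bar g$,

$$\hat G-G=\bar\xi+\bar\Gamma\Delta'+\bar\Gamma\Delta''+(\bar\Gamma-\Gamma_0)B.$$

For fixed $U$ and $A'\in\{A,S\}$, conditions (B.2) and (B.3) give

$$\mathbb E\|(\bar\Gamma U)_{A'}\|^2\le(1+b/T)\|U\|^2\le2\|U\|^2.$$

Let $E$ be a matrix with a single nonzero entry, equal to one. Since $\bar\Gamma$ is self-adjoint and independent of $\Delta'$, (9) gives

$$\mathbb E\langle E,\bar\Gamma\Delta'\rangle^2\le\frac{4\beta^2}T\,\mathbb E\|(\bar\Gamma E)_S\|^2\le\frac{8\beta^2}T.$$

Restricted to $A$, the four terms of $\hat G-G$ thus have mean squared norms at most

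$$\frac{|A|}T,\qquad\frac{8\beta^2|A|}T,\qquad\frac{4\beta+16\beta^3bf}T,\qquad\frac{\beta bf}T.$$

Four times their sum is bounded by the right side of (10). ∎

### Proof of Theorem 3

For $C$ large enough, the assumption gives $n\ge6RHT_0$, and so $T_1\ge T_0$.

*(1) Medians.* Take $H$ independent copies of an estimate with root mean squared error $\sigma$. By the Chebyshev and Hoeffding inequalities, their median is within $2\sigma$ of the target with probability at least $1-e^{-H/8}$.

We apply this conditionally on the past. In every round we apply it to each entry of $\tilde G$, with target $G$. At the end we apply it to each entry of $\hat\Theta$, with target $\Theta_S^*$. There are at most $(m+1)m^2\le m^4$ applications, so all succeed with probability at least $1-m^{-\tau}$. We work on this event.

Sum the squared entrywise bounds, and use (10) and the value of $T_0$. In every round, simultaneously for all nonempty $A$ of width at most $d$,

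$$\|(\tilde G-G)_A\|^2\le\frac{208\beta^2|A|+272\beta^3bf}{T_0}\le\frac{\kappa^2|A|}{64\beta^2}+\frac f{32\beta}.\tag{11}$$

*(2) One round.* Let $\mathcal M$ be the part of the support of $\Theta_0$ outside $S$. Call $S$ *unfinished* if $\mathcal M\ne\varnothing$ and $f\ge|\mathcal M|\kappa^2/(2\beta)$.

Suppose $S$ is unfinished. We have $G_S=0$, and $B=-\Theta_0$ off $S$. Hence

$$f=\langle G,B\rangle=\langle G_{\mathcal M},B\rangle\le\|G_{\mathcal M}\|\sqrt{\beta f},$$

so $\|G_{\mathcal M}\|\ge\sqrt{f/\beta}$.

In each row, take as many of the newly added positions as $\mathcal M$ has in that row, choosing those with the largest $|\tilde G|$. The resulting set $A$ satisfies $|A|=|\mathcal M|$ and $\|\tilde G_A\|\ge\|\tilde G_{\mathcal M}\|$. For both sets, the right side of (11) is at most $f/(16\beta)$. It follows that

$$\|G_A\|\ge\|G_{\mathcal M}\|-2\sqrt{f/(16\beta)}\ge\tfrac12\sqrt{f/\beta}.$$

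The matrix $\Theta_S^*-G_A$ is supported on the enlarged set $S^+$. By (B.2),

$$f(S^+)\le f-2\|G_A\|^2+\langle G_A,\Gamma_0G_A\rangle\le f-\|G_A\|^2\le\Big(1-\frac1{4\beta}\Big)f.$$

*(3) The selected set.* At least one of the $R+1$ successive sets is not unfinished. If $R=m$, this holds because the last set contains all positions. Otherwise, if all the sets were unfinished, the last one would have

$$f\le e^{-\ell_0}qd=\frac{\kappa^2}{4\beta},$$

which contradicts its being unfinished.

Consider a set that is not unfinished, and write $k=k_\kappa(\Theta_0)$. Either $f=0$, or

$$\frac{(|\mathcal M|-k)\kappa^2}\beta\le\frac{\|(\Theta_0)_{\mathcal M}\|^2}\beta\le f<\frac{|\mathcal M|\kappa^2}{2\beta}.$$

The second case forces $|\mathcal M|<2k$. In both cases $f\le k\kappa^2/\beta$. Since $f$ does not increase as $S$ grows, this bound holds for the final set. By (8), that set also has $\|B\|\le\kappa\sqrt k$.

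*(4) Refitting.* By (9) and step (1),

$$\|\hat\Theta-\Theta_S^*\|_\infty\le\frac2{\sqrt{T_1}}\left(2\beta+\sqrt{2\beta}+\sqrt{8\beta^3bf}\right)\le\frac{7\beta}{\sqrt{T_1}}+\kappa\sqrt k.$$

Adding $\|B\|$ gives the stated bound. Finally, $T_1\ge cn/(\tau\log m)$, and $7\beta/\sqrt{T_1}\le7\beta/\sqrt{T_0}\le7\kappa/128$. ∎

### Proof of Corollary 5

Condition (A.1) is assumed, and (A.2) follows from (F2). For (A.3), fix $r$. The vector $Y=P_rX$ has a log-concave density $\phi$ on $V_r$. Let $\mu=\mathbb EY$ and $k=\dim V_r$.

For any half-space of $V_r$ containing $\mathfrak E_r$, the distance $s(Y)$ to its boundary is nonnegative and has a log-concave density. By (F3),

$$s(\mu)=\mathbb Es(Y)\ge\sqrt{\operatorname{Var}s(Y)}\ge L^{-1/2}.$$

So $\mathfrak E_r$ contains the open ball of radius $L^{-1/2}$ about $\mu$.

Put $t=\rho\sqrt L<1$. For every $y\in\mathfrak E_r$, the point $(1-t)y+t\mu$ is at distance at least $\rho$ from the boundary of $\mathfrak E_r$. Thus

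$$\mathbb P(d_r(X)\ge\rho)\ge(1-t)^k\int_{\mathfrak E_r}\phi\big((1-t)y+t\mu\big)\,dy\ge(1-t)^k\,\phi(\mu)^t\,\mathbb E\,\phi(Y)^{-t}\ge(1-t)^k.$$

The second step uses log-concavity. The third is Jensen's inequality for the convex function $\phi^{-t}$. Hence $\mathbb P(d_r(X)<\rho)\le k_0\rho\sqrt L\le(5\chi L)^{-4}$. ∎

### Proof of Theorem 6

Fix $j$. For a pair of observations put $w=w_j(X)w_j(X')$. As a function of $z_j$, it is $\sqrt2L$-Lipschitz on the whole line. Identify rows with vectors in $\mathbb R^m$, and define

$$\Gamma v=wZZ^\top v,\qquad g=we_j+(\partial_jw)Z,\qquad\xi=\Gamma K_0e_j-g.$$

Expanding $ZZ^\top$ shows that $\mathbb E\Gamma=\Gamma_{0,j}$.

For a unit vector $v$, the moment assumption gives $\mathbb E(v^\top Z)^2\le L$ and $\mathbb E(v^\top Z)^4\le2L^2$. Consequently $\Gamma_{0,j}\preceq LI$ and $\mathbb E|(\Gamma v)_S|^2\le2L^2|S|$.

Let $F=w\,v^\top z$, so that $v^\top\xi=F\,(K_0z)_j-\partial_jF$. Both $F$ and $\partial_jF$ vanish almost everywhere on $\{w=0\}$. This set contains all $z$ for which a member of the pair lies outside $\mathfrak D$. We can therefore apply (F1) in one dimension, conditionally on $\bar X$ and $Z_{-j}$. It gives $\mathbb Ev^\top\xi=0$ and

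$$\mathbb E(v^\top\xi)^2=\mathbb E\left[K_{0,jj}F^2+(\partial_jF)^2\right]\le L^2+2+4L^3\le7L^3.$$

So $\big(\Gamma/(2L),\,g/(4L^2)\big)$ satisfies (B.1)–(B.3) with $q=1$, $\beta=2L^2$ and $\Theta_0=K_0e_j/(2L)$.

Apply Theorem 3 with $\kappa/(2L)$ in place of $\kappa$ and $\tau+1$ in place of $\tau$. Here $\ell_0\le5\ell$. Take a union bound over $j$, and conclude as in the proof of Theorem 4. ∎

### Proof of Proposition 7

Let $Y=OX$ and $K=OK_0O^\top$. The density of $Y$ on $[-1/4,1/4]^m$ is proportional to $e^{-y^\top Ky/2}$. By symmetry $\mathbb EX=0$, and (F2) gives $\mathbb EX_j^4\le64$.

*(a)* It remains to bound the covariance from below. Fix a unit vector $v$, and let

$$F_r(y)=v_r\left(\tfrac1{16}-y_r^2\right),\qquad\delta F=F^\top Ky-\operatorname{div}F.$$

Both $F_r$ and $F_r\partial_rF_r$ vanish on the faces $y_r=\pm1/4$. So integration by parts with these fields produces no boundary terms, and it gives

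$$\mathbb E[(v^\top Y)\,\delta F]=\mathbb E\,v^\top F,\qquad\mathbb E(\delta F)^2=\mathbb E\Big[F^\top KF+\sum_r(\partial_rF_r)^2\Big]\le\frac2{256}+\frac14\le\frac5{16}.$$

Each $Y_r$ has a symmetric unimodal density on $[-1/4,1/4]$. Hence $\mathbb EY_r^2\le1/48$ and $\mathbb Ev^\top F\ge1/24$. By Cauchy–Schwarz,

$$\operatorname{Var}(v^\top Y)\ge\frac1{24^2}\cdot\frac{16}5=\frac1{180}.$$

*Length of the coordinate sections.* Let $\Lambda_j$ be the length of the section of $\mathfrak D$ through $X$ in direction $e_j$. After changing signs of rows of $O$, we may assume $Oe_j=\mathbf 1/\sqrt m$.

Let $t>0$ and $\epsilon=2t/\sqrt m<1$. Then $X+te_j\in\mathfrak D$ exactly when $Y$ lies in the image of the cube under the map $y\mapsto y-\epsilon(y+\mathbf 1/4)$. This map has Jacobian determinant $(1-\epsilon)^m$ and moves points by at most $\epsilon\sqrt m/2$. The log-density is $(\sqrt m/2)$-Lipschitz on the cube. Therefore

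$$\mathbb P(X+te_j\in\mathfrak D)\le(1-\epsilon)^me^{\epsilon m/4}\le e^{-3t\sqrt m/2}.$$

For $\epsilon\ge1$ the probability is zero. The same bound holds in direction $-e_j$. It follows that $\mathbb E\Lambda_j^4\le C/m^2$.

*(b)* We have $w_j(X)\le M'\Lambda_j$. The position $(j,j)$ belongs to the support of $K_0$, and its diagonal Gram entry is

$$\mathbb E[w_j(X)X_j^2]\le CM'/\sqrt m.$$

A positive definite matrix $A$ satisfies $(A^{-1})_{ii}\ge1/A_{ii}$. Hence $c_{\Gamma_0}M'\ge c\sqrt m$. Since $c_X\ge2$, the claim follows from (2).

*(c)* Both $X_j$ and $\mathbb E[X_j\mid X_{-j}]$ lie in the section, so they differ by at most $\Lambda_j$. Thus

$$1=\Big(\mathbb E\big[\psi X_k\,(X_j-\mathbb E[X_j\mid X_{-j}])\big]\Big)^2\le\mathbb E\psi^2\;\mathbb E[X_k^2\Lambda_j^2]\le\frac Cm\,\mathbb E\psi^2.$$

*(d)* For $j<k$ and $0\le t\le\kappa$, consider $K_0=I+t(e_je_k^\top+e_ke_j^\top)$. These models belong to (5). They form an exponential family in $t$ with statistic $-X_jX_k$, whose variance is at most $64$. So the Kullback–Leibler divergence between the members $t=\kappa$ and $t=0$ is at most $32\kappa^2$.

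Fano's inequality over the $\binom m2$ choices of the edge gives

$$32n\kappa^2+\log2\ge\tfrac12\log\binom m2.$$

For $m\ge8$, this implies $n\ge c\kappa^{-2}\log m$. ∎
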